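# Bounded structural balance dynamics in sparse signed networks: convergence to balance and two new transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the bounded structural balance model of Kułakowski, Gawroński and Gronek, started from a sparse signed stochastic block model with two equal communities. For every fixed bound on tie strength, the evolving network is initially a function of the adjacency matrix, given by a scalar Riccati equation. When one signal eigenvalue blows up first under this equation, it determines the final factions. We prove that the network then converges to a state that is balanced on almost all nodes, and exactly balanced after a polynomially small random perturbation of the initial ties. The assortative and prosocial transitions lie exactly at the spectral thresholds, and we compute the final overlap with the communities. Saturation also creates two transitions that the unbounded model lacks. A sufficiently *disassortative* network polarizes along identity lines, and a sufficiently *hostile* network unites most of its nodes in one faction.

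## I. INTRODUCTION

Structural balance theory holds that friendly and hostile ties adjust until every triad has a positive sign product. Kułakowski, Gawroński and Gronek [1] modeled this process with ties bounded by $R$,

$$\dot Y_{ij}=\Big(1-\frac{Y_{ij}^2}{R^2}\Big)\sum_{k\ne i,j}Y_{ik}Y_{kj},\qquad Y_{ii}=0,\tag{1}$$

and found in simulations that random networks reach balance. Marvel et al. [2] explained this for the unbounded equation $\dot Y=Y^2$, whose explicit solution blows up along the leading eigenvector of $Y(0)$.

That argument does not apply to Eq. (1). The saturation acts entrywise, and it creates stable unbalanced, or *jammed*, states like those of discrete triad dynamics [3]. Rigorous work has treated stability and control [4] and other normalizations [5]; see [6] for a review. We know of no earlier proof that Eq. (1) reaches balance from a random network near its detectability threshold.

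Morrison and Gabbay [7] connected the unbounded model to community detection. They identified four transitions in the spectrum of a signed block model. The assortative and prosocial transitions, at the upper edge of the spectral band, separate the dynamical outcomes. The disassortative and antisocial transitions, at the lower edge, have no effect on them. They asked whether this picture survives in more realistic models whose ties do not blow up.

We answer this question for Eq. (1) on sparse networks, with $R$ fixed. The two upper transitions survive exactly. The two negative signals, however, also control the outcome once they pass a threshold that depends on $R$.

We define the model in Sec. II and state the results in Sec. III. We calculate the evolving spectrum by lifting the dynamics to a tree (Sec. IV) and locate the transitions (Sec. V). We then follow the network through saturation and exclude jamming (Sec. VI). Section VII describes the resulting regimes, and Sec. VIII states what remains open.

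## II. GENERATING AND EVOLVING SIGNED NETWORKS

### A. Stochastic block model

Let $s\in\{\pm1\}^N$, with $\sum_i s_i=0$, record the identities. The symmetric matrix $A$ has zero diagonal and independent entries in $\{0,\pm1\}$ above it, with

$$\mathbb P(A_{ij}=\pm1)=\tfrac12\big[d\pm(\mu+\nu s_is_j)\big].$$

This is the model of [7] with equal ingroup and outgroup densities and no self-ties. Put $c=dN$. The *contrast* and *homogeneous* signal strengths are

$$\theta_C=\nu\sqrt{N/d},\qquad \theta_H=\mu\sqrt{N/d}.$$

The four spectral transitions are $\theta_C=\pm1$ and $\theta_H=\pm1$. We fix $\theta_C,\theta_H$ and $R>1$, let $N\to\infty$, and assume

$$(\log N)^{C_0}\le c\le \exp\big((\log N)^{o(1)}\big),\tag{2}$$

where $C_0$ is a large absolute constant.

We write $\ell=\log N$, $\delta_0=\sqrt{\ell/c}$ and $\delta=\ell^2/\sqrt c$. Constants $C$ may depend on the fixed parameters. "With high probability" (w.h.p.) means with probability tending to one.

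Let $G$ be the graph of nonzero ties. The following hold w.h.p.

- **(G1)** Every degree is $c(1+O(\delta_0))$.
- **(G2)** For a given $L$ with $c^L=N^{o(1)}$, every ball of radius $L$ contains at most one cycle, and only $N^{o(1)}$ balls contain one.
- **(G3)** Every set of $k\le N/c^3$ nodes spans at most $2k$ edges.

The first is Chernoff's bound, and the others are first moment bounds. For (G3), the expected number of violating sets of size $k$ is at most $(Cc^2k/N)^k$.

### B. Bounded dynamics

We start Eq. (1) from $Y(0)=A$ and write $X=Y/R$. In the angles $\arcsin X_{ij}$, Eq. (1) is the gradient flow of the periodic analytic function $R\sum_{i<j<k}X_{ij}X_{jk}X_{ki}$. By Łojasiewicz's theorem [8], the limit $X^\infty$ always exists.

From now on we divide ties by $\sqrt c$ and multiply time by $\sqrt c$. The initial matrix becomes $H=A/\sqrt c$ and the bound becomes $b=R/\sqrt c$. With $P=\int_0^tY^2$, the solution satisfies $Y=F(P)$, where

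$$F(P)_{ij}=b\tanh\big(\operatorname{artanh}(H_{ij}/b)+P_{ij}/b\big),\qquad F(P)_{ii}=0.$$

Define the *defect* $\mathcal D(P)=F(P)-H-P$. Both maps act entrywise and are 1-Lipschitz in each entry. Moreover,

$$\partial\mathcal D_{ij}/\partial P_{ij}=-F_{ij}^2/b^2\quad(i\ne j),\qquad \mathcal D_{ii}=-P_{ii}.\tag{3}$$

We use $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_2$ for the root mean square of the entries. The $i$th row of a symmetric matrix $M$ is $M_i$.

## III. ESCAPE OF SIGNAL EIGENVALUES

Define Chebyshev polynomials by $\Psi_0=1$, $\Psi_1=z$ and $\Psi_{k+1}=z\Psi_k-\Psi_{k-1}$. They satisfy $|\Psi_k|\le\Psi_k(2)=k+1$ on $[-2,2]$. The rule

$$\Psi_i\Psi_j=\sum_{r=0}^{\min(i,j)}\Psi_{i+j-2r}$$

defines a product $*$ on coefficient sequences. Consider the system

$$a_0=0,\qquad \dot a_1=(1-a_1^2/R^2)(a*a)_1,\qquad \dot a_k=(a*a)_k\quad(k\ge2),\tag{4}$$

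with $a_k(0)=\mathbf 1_{k=1}$. We will see that $a_kc^{-k/2}$ is the tie strength between nodes initially at distance $k$.

For each $z\ge2$, the norm $\sum_k|a_k|\Psi_k(z)$ is submultiplicative. So Eq. (4) has a unique maximal solution in that norm. It is nonnegative and nondecreasing, with $a_1<R$. Let $T_0$ be its lifetime for $z=2$, and for $t<T_0$ put

$$m(t)=\sum_k a_k^2,\qquad n(t)=\frac{2a_1^2}{R^2}\sum_k a_ka_{k+1}.$$

For real $z$, define $f_t(z)$ by

$$\dot f=f^2-m(t)-n(t)z,\qquad f_0(z)=z.\tag{5}$$

Its lifetime $T(z)\le T_0$ is the *escape time* of $z$. For $z\ge-2$ and $t<T(z)$ we have $f_t(z)=\sum_k a_k\Psi_k(z)$, because this series solves Eq. (5) and, for $z\ge2$, is the norm of $a$. In particular $T=T_0$ on $[-2,2]$.

A signal with $|\theta|>1$ gives $H$ an outlying eigenvalue near $\theta+1/\theta$ (App. A). We set $T_C=T(\theta_C+1/\theta_C)$ if $|\theta_C|>1$, and $T_C=T_0$ otherwise. We define $T_H$ in the same way.

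**Proposition 1.** *There is a number $\theta_R\in(1.6,\,650R^2)$ such that $T_C<T_0$ if and only if $\theta_C>1$ or $\theta_C<-\theta_R$. On each of these half-lines, $T_C$ is strictly decreasing in $|\theta_C|$. The same holds for $T_H$ and $\theta_H$.*

**Theorem 2.** *For every $\bar T<\min(T_C,T_H)$, w.h.p. $\sup_{t\le\bar T}\|Y(t)-f_t(H)\|\le C\delta$.*

Our main result concerns the final state. Let

$$q(\theta)=\operatorname{erf}\sqrt{(\theta^2-1)/2}.$$

**Theorem 3.**

*(a) If $T_C<T_H$, then w.h.p. there are $\sigma\in\{\pm1\}^N$ and a set of $N-o(N)$ nodes such that $X^\infty_{ij}=\sigma_i\sigma_j$ for all $i\neq j$ in that set. Moreover,*

$$s\cdot\sigma/N=q(\theta_C)+o(1),\qquad \mathbf 1\cdot\sigma/N=o(1).$$

*(b) If $T_H<T_C$, the same holds with $\mathbf 1\cdot\sigma/N=q(\theta_H)+o(1)$ and $s\cdot\sigma/N=o(1)$.*

*(c) Fix any $k_0\ge6$, and add independent uniform variables on $[-N^{-k_0},N^{-k_0}]$ to the initial ties $A_{ij}$, $i<j$. Then (a) and (b) hold w.h.p. with $X^\infty_{ij}=\sigma_i\sigma_j$ for all $i\ne j$.*

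*(d) If $|\theta_C|\le1$, then $s^TX^\infty s/N^2\to0$ in probability. If $|\theta_H|\le1$, then $\mathbf 1^TX^\infty\mathbf 1/N^2\to0$ in probability. Both hold with or without the perturbation.*

## IV. CALCULATION OF THE EVOLVING SPECTRUM

### A. Setup

To follow the network through the blow-up, we need a reference flow from which the escaping eigenvalue has been removed. We treat two cases together.

1. Take $\lambda vv^T=0$ and $\bar T<\min(T_C,T_H)$.
2. Assume $T_C\neq T_H$. Let $(\lambda,v)$ be the outlying eigenpair of $H$ with the smaller escape time, and take $\bar T<\max(T_C,T_H)$. By App. A, $\|v\|_\infty\le C\sqrt{\ell/N}$.

Put $H^0=H-\lambda vv^T$, $\alpha(t)=1-\int_0^tn$ and $\bar m(t)=\int_0^tm$. In both cases $f_t(H^0)$ is bounded on $[0,\bar T]$, and

$$f_t(H^0)=\alpha H^0-\bar mI+\int_0^tf_{t'}(H^0)^2dt'.\tag{6}$$

Define the reference flow by

$$Y^0=F(P^0),\qquad P^0=-\alpha\lambda vv^T+\int_0^t(Y^0)^2.$$

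**Proposition 4.** *W.h.p., $\sup_{t\le\bar T}\|Y^0(t)-f_t(H^0)\|\le C\delta$.*

In case 1 we have $Y^0=Y$, so this is Theorem 2. The rest of this section proves Proposition 4. All estimates are uniform on $[0,\bar T]$.

### B. Dynamics on paths

As in the spectral theory of sparse graphs [9], we work with nonbacktracking paths $\gamma$ in $G$, including paths of length zero. For functions $y,y'$ of paths, let $(y*y')(\gamma)$ be the sum of $y(\gamma_1)y'(\gamma_2)$ over pairs whose concatenation reduces to $\gamma$. This is matrix multiplication on the universal covering tree.

For functions of finite range, define

$$\pi(y)_{ij}=\sum_{\gamma:i\to j}A(\gamma)y(\gamma),$$

where $A(\gamma)$ is the product of the signs along $\gamma$. Then $\pi(y*y')=\pi(y)\pi(y')$. Also $\pi(h)=H$, where $h=c^{-1/2}\mathbf 1_{|\gamma|=1}$.

Since $T(z)>\bar T$ for $z$ slightly above 2, there is $\eta>1$ with $\sum_k\eta^ka_k(\bar T)<\infty$. Put

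$$\|y\|_\eta=\sum_k\eta^k\max_{|\gamma|=k}c^{k/2}|y(\gamma)|.$$

Fix a path $\gamma$ of length $i+j-2r$, with $0\le r\le\min(i,j)$. By (G1), the number of pairs of lengths $i,j$ that reduce to $\gamma$ is $(c(1+O(\delta_0)))^r$. Summing the resulting geometric series in $r$ gives two facts. First, $\|y*y'\|_\eta\le C\|y\|_\eta\|y'\|_\eta$. Second, for $\mathbf a(\gamma)=a_{|\gamma|}c^{-|\gamma|/2}$, the product $\mathbf a*\mathbf a$ is within $C\delta_0$ of the function $(a*a)_{|\gamma|}c^{-|\gamma|/2}$.

Now solve Eq. (1) on the tree:

$$\dot y=(1-y^2/b^2)\,(y*y)\quad(|\gamma|\ge1),\qquad y=0\quad(|\gamma|=0),\qquad y(0)=h.$$

The vector field is locally Lipschitz in $\|\cdot\|_\eta$. For $|\gamma|\ge2$ we have $\mathbf a^2/b^2=O(1/c)$, so $\mathbf a$ solves this equation up to $O(\delta_0)$. Gronwall's inequality gives $\|y-\mathbf a\|_\eta\le C\delta_0$.

Put $p=\int y*y$, $e=y-h-p$ and $\Theta_k=\min(1,c^{1-k})$. By Eq. (3), $|e(\gamma)|\le C\Theta_kc^{-k/2}$ for $|\gamma|=k$. More precisely,

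$$e(\gamma)=\begin{cases}-\bar m+O(\delta_0),&k=0,\\ c^{-1/2}(\alpha-1+O(\delta_0)),&k=1,\\ c^{-2}(\alpha_2+O(\delta_0)),&k=2,\end{cases}\tag{7}$$

where $\alpha_2(t)$ is bounded and independent of $\gamma$. The same error bounds hold for the time derivatives.

Let $e'$ be $e$ restricted to paths of length at most 14, so that $\|e-e'\|_\eta\le Cc^{-14}$. Put $E=\pi(e')$. We claim that w.h.p.

$$\|E-(\alpha-1)H+\bar mI\|\le C\delta.\tag{8}$$

For $k=0$, use Eq. (7). For $k=1$, the error weights depend only on $G$, and the signs are conditionally independent with mean $O(c^{-1/2})$. The matrix Bernstein inequality [10] bounds the conditional expected norm of the time derivative of the error by $C\delta_0\sqrt\ell$. Integrate in time and apply Markov's inequality.

For $k=2$, the constant part is $\alpha_2/c$ times the off-diagonal part of $H^2$, and the rest has absolute row sums $O(\delta_0)$. The terms with $k\ge3$ have absolute row sums $O(c^{-1/2})$. This proves Eq. (8).

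### C. An approximate solution on the network

Put $S=H+E-\alpha\lambda vv^T$, and solve

$$\hat P=\int_0^t(S+\hat P)^2,\qquad \hat Y=S+\hat P.$$

Equations (6) and (8) and Gronwall's inequality give

$$\|\hat Y-f_t(H^0)\|\le C\delta.\tag{9}$$

To identify the entries of $\hat P$, we use a polynomial approximation.

**Lemma 5.** *Fix $K$ and $\bar T$. For each large $j$ there is an expression $\mathcal P_t(S)$ with the following properties. It is a sum of time integrals of products of at most $j^C$ values of $S$, with total coefficient mass at most $C^{j^C}$. In any Banach algebra, if $P=\int(S+P)^2$ and $\|S\|,\|P\|\le K$ on $[0,\bar T]$, then $\|P-\mathcal P_t(S)\|\le C2^{-j}$.*

*Proof.* Cut $[0,\bar T]$ into intervals of length at most $1/(4K+2)$. On an interval starting at $t_0$, we have $S+P=\sum_kY_k$, where

$$Y_1=S+P(t_0),\qquad Y_k=\sum_{i<k}\int_{t_0}^tY_iY_{k-i}.$$

By induction $\|Y_k\|\le(2K+1)2^{1-k}$. This remains true if $P(t_0)$ is changed by at most 1, and the sum is Lipschitz in $P(t_0)$. Truncate at $k=j$ and compose over the boundedly many intervals. ∎

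Take $j=\lceil14\log_2c\rceil$ and $L=14j^C$. By Eq. (2), $c^L=N^{o(1)}$. Apply the lemma to paths, after rescaling $\|\cdot\|_\eta$ to be submultiplicative. The function $\tilde p=\mathcal P_t(h+e')$ has range at most $L$. Replacing $e$ by $e'$ changes the solution by $O(c^{-14})$, by Gronwall's inequality, so

$$\|\tilde p-p\|_\eta\le Cc^{-14}.$$

Put $Q=\pi(\tilde p)=\mathcal P_t(H+E)$. The matrices $S$ and $H+E$ have absolute row sums at most $c$, and their entries differ by $O(\ell/N)$. Hence the entries of $\mathcal P_t(S)-Q$ are at most $N^{-1+o(1)}$. Applying the lemma to matrices now gives

$$\hat P-\alpha\lambda vv^T=Q+\mathcal E,\qquad \max_i\|\mathcal E_i\|\le Cc^{-14}.\tag{10}$$

**Lemma 6.** *The residual $\mathcal R=\mathcal D(Q)-E$ satisfies $\|\mathcal R\|\le C/c$ and $\|\mathcal R\|_F\le C\sqrt N\,c^{-6}$.*

*Proof.* The residual vanishes on pairs at distance greater than $L$. Let $i,j$ be at distance $k\le L$, joined by a shortest path $\gamma$. Let $k'\ge k$ be the length of the next shortest nonbacktracking path, with $k'=\infty$ if there is none of length at most $L$. By (G2), at most two paths of each length up to $L$ join $i$ to $j$. Therefore

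$$Q_{ij}=A(\gamma)p(\gamma)+O(c^{-14-k/2}+c^{-k'/2}),$$

$$E_{ij}=A(\gamma)e'(\gamma)+O(\Theta_kc^{-k'/2}).$$

At the argument $A(\gamma)p(\gamma)$, the defect $\mathcal D_{ij}$ equals $A(\gamma)e(\gamma)$. Between this argument and $Q_{ij}$, its derivative is $O(\Theta_k)$. Thus

$$|\mathcal R_{ij}|\le C\Theta_k\big(c^{-14-k/2}+\mathbf 1_{k>14}\,c^{-k/2}+c^{-k'/2}\big).$$

At most $(2c)^k$ nodes lie at distance $k$ from $i$, so the first two terms have row sums $O(c^{-6})$.

The last term occurs in only $N^{o(1)}$ rows. In such a row, the pairs with $k'\ge4$ contribute at most

$$C\sum_k(2c)^k\Theta_kc^{-\max(k,4)/2}\le C/c.$$

If $k'\le3$, there are three cases.

- The diagonal contributes $O(c^{-3/2})$.
- If $k=1$, the edge $ij$ lies on the cycle. There are at most two such $j$, each contributing $O(1/c)$.
- If $k\ge2$, then $j$ lies on or next to a cycle of length at most 6. There are $O(c)$ such $j$, each contributing $O(c^{-2})$.

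These row sums give both bounds. ∎

### D. Stability

Entrywise maps do not in general respect the operator norm. The next lemma separates light and heavy entries, in the spirit of [11], and uses the fact that sparse patterns are bounded Schur multipliers [12].

**Lemma 7.** *Let $V$ be symmetric, with $\omega=\max_i\|V_i\|$ and $\|V\|_F\le\sqrt N\,c^{-4}$. Then*

$$\|\mathcal D(Q+V)-\mathcal D(Q)\|\le C(\omega+c\,\omega^3+1/c).$$

*Proof.* Each entry of the difference is at most $|V_{ij}|$ in absolute value. So the diagonal contributes at most $\omega$.

At distance $k\ge2$, Eq. (3) bounds the entry by $C\Theta_k|V_{ij}|+Cc|V_{ij}|^3$. Since $\sum_{k\ge2}(2c)^k\Theta_k^2\le C$, Cauchy–Schwarz shows that these entries have absolute row sums $O(\omega+c\omega^3)$.

The edges of $G$ with $|V_{ij}|\le c^{-2}$ contribute at most $2/c$. The other edges number at most $N/c^4$. By (G3), they can be oriented with all out-degrees at most 4. Their contribution is then $B+B^T$, where $B$ has at most four nonzero entries in each row and columns of norm at most $\omega$. By Cauchy–Schwarz, $\|B\|\le2\omega$. ∎

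To finish, put $V'=\int_0^t((Y^0)^2-\hat Y^2)$. Then $P^0=Q+\mathcal E+V'$, and

$$Y^0-\hat Y=V'+\big[\mathcal D(Q+\mathcal E+V')-\mathcal D(Q)\big]+\mathcal R.$$

As long as $\|V'\|\le c^{-1/2}$ and $\|V'\|_F\le\sqrt Nc^{-5}$, Eq. (10) and Lemmas 6 and 7 give

$$\|Y^0-\hat Y\|\le C\|V'\|+C/c,\qquad \|Y^0-\hat Y\|_F\le2\|V'\|_F+C\sqrt Nc^{-6}.$$

In particular $\|Y^0\|\le C$. Gronwall's inequality yields $\|V'\|\le C/c$ and $\|V'\|_F\le C\sqrt Nc^{-6}$, so both conditions persist up to $\bar T$. Together with Eq. (9), this proves Proposition 4. ∎

## V. TRANSITION BOUNDARIES

We now prove Proposition 1. Put $\varphi=f_t(2)=\sum_k(k+1)a_k$. Then

$$m\le\varphi^2/4,\qquad n<2m,\qquad n\le\varphi^2/12.$$

The last bound holds because $\varphi^2$ is at least four times the product of the odd-index and even-index parts of the sum. Hence $\varphi^2/2\le\dot\varphi\le\varphi^2$. This gives $\frac12\le T_0\le1$ and $\varphi\ge1/(T_0-t)$.

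*Positive outliers.* Let $z>2$ and $g=f_t(z)-\varphi$. Since $\Psi_k(z)\ge(z/2)\Psi_k(2)$ for $k\ge1$, we have $g\ge(z-2)\varphi/2$. Therefore

$$\dot g=g^2+2\varphi g-n(z-2)\ge g^2+\tfrac{11}6\varphi g.$$

Suppose $T(z)=T_0$. The first term forces $g\le1/(T_0-t)$, while the second forces $g\ge C^{-1}(T_0-t)^{-11/6}$. This is impossible, so $T(z)<T_0$.

*Monotonicity.* For $t<T_0$ and nonzero $w$ with $w(t)=0$, consider

$$\mathcal Q_z(w)=\int_0^t\big[\dot w^2+(m+nz)w^2\big]-z\,w(0)^2.$$

If $T(z)>t$, integration by parts gives $\mathcal Q_z(w)=\int(\dot w+fw)^2>0$.

If $T(z)=t$, the function $w=\exp(-\int f)$ solves $\ddot w=(m+nz)w$, has a simple zero at $t$, and satisfies $\mathcal Q_z(w)=0$. For $\rho>1$ we then have

$$\mathcal Q_{\rho z}(w)=-(\rho-1)\mathcal Q_0(w)<0.$$

By continuity the form also takes negative values on a slightly shorter interval, so $T(\rho z)<T(z)$. Because the zero is simple, the set $\{T<T_0\}$ is open. It therefore has the form $(-\infty,-z_R)\cup(2,\infty)$.

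*Negative outliers.* Let $-9/4\le z\le-2$. At any time when $f_t(z)=\varphi/2$,

$$\frac d{dt}\Big(f_t(z)-\frac\varphi2\Big)=-\frac{\varphi^2}4-\frac m2+(|z|+1)n<0.$$

So $f_t(z)<\varphi/2$ throughout, and $z_R\ge9/4$.

For the upper bound, note that $a_1\ge1$ and $a_2\ge t$, so $n\ge2t/R^2$. Also $m\le4$ on $[0,\frac14]$. For $z<0$, the test function $w=\sin4\pi t$ on this interval gives

$$\mathcal Q_z(w)\le2\pi^2+\tfrac12+\frac z{32R^2}.$$

This is negative for $z\le-650R^2$, so $z_R\le650R^2$. Defining $\theta_R>1$ by $\theta_R+1/\theta_R=z_R$ completes the proof. ∎

## VI. STRUCTURAL BALANCE DYNAMICS

We prove Theorem 3(a)–(c). Use case 2 of Sec. IV A, with $\bar T$ strictly between $T_C$ and $T_H$. Put $\kappa=\ell^{-2C_1-8}$, where $C_1$ is an absolute constant specified below. We choose $C_0$ so that $\delta\le\kappa^2$.

### A. Growth of the escaping mode

Write

$$P-P^0=\Lambda vv^T+W,\quad v^TWv=0,\qquad Y-Y^0=\Lambda vv^T+B.$$

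Initially $\Lambda=\lambda$ and $W=0$. The map $F$ is 1-Lipschitz in each entry. By Eq. (3), an off-diagonal increment $z$ of $P^0_{ij}$ changes $F_{ij}$ by $z$, up to an error of at most $|z|\min\{1,2((Y^0_{ij})^2+z^2)/b^2\}$. Using $\|Y^0\|_F^2\le CN$ and $\|v\|_\infty^2\le C\ell/N$, we obtain

$$\|B\|_F\le\|W\|_F+\omega|\Lambda|,\qquad \omega=N^{-1/3}+C\ell^2\Big(\frac\Lambda{Nb}\Big)^2.\tag{11}$$

The term $N^{-1/3}$ also covers the diagonal.

The time derivative of $P-P^0$ is $-n\lambda vv^T+Y^2-(Y^0)^2$. Proposition 4 gives $Y^0v=f_t(0)v+O(\delta)$. Projecting onto $vv^T$ and its orthogonal complement, we find

$$\dot\Lambda=-n\lambda+2f_t(0)\Lambda+\Lambda^2+O\big(\delta|\Lambda|+(1+|\Lambda|)\|B\|_F+\|B\|_F^2\big),$$

$$\frac d{dt}\|W\|_F\le(|\Lambda|+C)\|B\|_F+\|B\|_F^2+C\delta|\Lambda|.$$

The coefficient 1 of $|\Lambda|$ in the second line is essential. It holds because the part of $vv^TB+Bvv^T$ orthogonal to $vv^T$ has Frobenius norm at most $\|B\|_F$.

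Without its error term, the first equation is solved by $f_t(\lambda)-f_t(0)$, which tends to $+\infty$ before $\bar T$. By Gronwall's inequality, $\Lambda$ therefore reaches any fixed large constant while $\|W\|_F\le C\delta$.

From then on put $\rho=\|W\|_F/\Lambda$. As long as $\rho\le1/\ell$ and $\Lambda\le\kappa Nb$,

$$\dot\Lambda=\Lambda^2\big(1+O(\rho+\omega+1/\Lambda)\big)\ge\tfrac34\Lambda^2,$$

$$\frac{d\rho}{d\log\Lambda}\le C\Big(\omega+\rho^2+\frac{\rho+\delta}\Lambda\Big).$$

The variable $\log\Lambda$ ranges over an interval of length at most $\ell$, so $\int(\rho+1/\Lambda)\,d\log\Lambda\le C$. Hence $\rho\le C\ell^2\kappa^2$, which keeps $\rho$ below $1/\ell$.

Thus $\Lambda$ reaches $\kappa Nb$ at a time $t_1<\bar T$. On $[0,t_1]$ we have

$$\|B\|_F\le C\ell^2\kappa^2(1+|\Lambda|),\qquad \int_0^{t_1}|\Lambda|\le\tfrac43\ell+C.\tag{12}$$

Conjugation by a diagonal sign matrix commutes with the dynamics, so we may now assume $x=\sqrt N\,v\ge0$. Put $U=\operatorname{artanh}X$ and $\tau=Nb(t-t_1)$. Then

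$$\frac{dU_{ij}}{d\tau}=\frac1N(X^2)_{ij}\qquad(i\ne j).\tag{13}$$

Off the diagonal, $U=\operatorname{artanh}(A/R)+P/b$. Since $\|P^0\|_F\le C\sqrt N$, at $\tau=0$ we have

$$|U-\kappa xx^T|_2\le C\ell^2\kappa^3.\tag{14}$$

We also need information about every row. Let $\chi_i$ be the $|\cdot|_2$ norm of the negative part of $U_i$, after replacing $U_i$ by $-U_i$ if $v\cdot P_i(t_1)<0$. We have $P_i=\int YY_i$ and

$$\|(I-vv^T)Y\|\le C+\|B\|_F,\qquad \|Y_i\|\le\min\{b\sqrt N,\ C(1+|\Lambda|)\}.$$

By Eq. (12), the component of $P_i(t_1)$ orthogonal to $v$ has norm at most $C\ell+C\ell^3\kappa^2b\sqrt N$. Hence

$$\chi_i(0)\le C\ell^3\kappa^2\quad\text{for every }i.\tag{15}$$

### B. Saturation

We compare $U$ with a nonnegative solution. For $y,y'\ge0$ define

$$\partial_\tau K(y,y')=\frac1N\sum_l\tanh K(y,x_l)\tanh K(x_l,y'),\qquad K|_{\tau=0}=\kappa yy'.$$

Put $\bar U_{ij}=K(x_i,x_j)$, $\bar X=\tanh\bar U$ and $k=K(1,1)$.

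For fixed $y$, the vector $(K(y,x_l))_l$ solves a cooperative system with a concave right side. By comparison, $K$ is nondecreasing in $y$, and $K(\epsilon y,y')\ge\epsilon K(y,y')$ for $0\le\epsilon\le1$. Appendix A gives $N^{-1}\sum_l\min(x_l^2,1)\ge1/20$. It follows that

$$\partial_\tau K(y,y')\ge\tfrac1{20}\tanh K(y,1)\tanh K(y',1),\qquad |\bar X|_2\le\min(1,2k).\tag{16}$$

Let $I(\tau)=\int_0^\tau|\bar X|_2$ and $x_*=\max_i x_i\le C\sqrt\ell$. There are three phases.

1. Let $g=1/(\kappa^{-1}-\tau)$, and run until $g=1/(2x_*^2)$. On $[0,x_*]^2$, comparison gives $wyy'\le K\le gyy'$, where $\dot w=w^2(1-g^2x_*^4)$ and $w(0)=\kappa$. Thus $e^I\le g/\kappa$. Also $1/w\le1/g+gx_*^4$, so $k\ge1/(3x_*^2)$ at the end of this phase.
2. By Eq. (16), $k$ reaches 1 in a further time $O(\ell)$, during which $I$ increases by $O(\log\ell)$.
3. Let $\beta=\ell^{-10}$. Now $K(\beta,1)\ge\beta$. By Eq. (16), $K(\beta,1)$ reaches 1, and then $K(\beta,\beta)$ reaches $\log(1/\beta)$, in a further time $O(\log\ell)$.

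Call the final time $\tau_2$, and let $J=\mathbf 1\mathbf 1^T$. At most $\ell^{-9}N$ nodes have $x_i<\beta$ (App. A), so $|\bar X(\tau_2)-J|_2\le2\ell^{-9/2}$.

The constants in the two bounds $O(\log\ell)$ are absolute. So there is an absolute $C_1$, independent of the exponent in $\kappa$, such that for large $N$

$$e^{I(\tau_2)}+\int_0^{\tau_2}e^I\le\ell^{C_1}/\kappa.\tag{17}$$

Let $\mathsf e$ be $N^{-1/2}$ plus the $|\cdot|_2$ norm of the off-diagonal part of $U-\bar U$. Then $|X-\bar X|_2\le\mathsf e$, so the negative part of $X$ also has norm at most $\mathsf e$. Using $\|X\|/N\le|X|_2$ in Eq. (13), we get

$$\dot{\mathsf e}\le(2|\bar X|_2+\mathsf e)\mathsf e,\qquad \dot\chi_i\le(|\bar X|_2+\mathsf e)\chi_i+\mathsf e.$$

As long as $\int\mathsf e\le1$, Eq. (14) gives $\mathsf e\le C\ell^2\kappa^3e^{2I}$. By Eq. (17), $\int\mathsf e$ then stays $o(1)$. Equations (15) and (17) now bound both $\mathsf e(\tau_2)$ and $\chi_i(\tau_2)$ by $C\ell^{2C_1+3}\kappa$. Hence

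$$|X(\tau_2)-J|_2\le\tfrac12\ell^{-4},\qquad \max_i\chi_i(\tau_2)\le C\ell^{-5}.\tag{18}$$

If $t_2$ is the corresponding value of $t$, we also have $\int_0^{t_2}\|Y\|\,dt\le2\ell$.

Define the *core* as the set of nodes with $|X_i(\tau_2)-\mathbf 1|_2\le\ell^{-2}$. It omits at most $\ell^{-4}N$ nodes. While the ties within the core increase, every core row satisfies $|X_i-\mathbf 1|_2\le3\ell^{-2}$. That bound in turn gives $\dot U_{ij}\ge1-6\ell^{-2}$ within the core.

Both statements therefore hold forever. All core ties tend to 1, and

$$|X(\tau)-J|_2\le4\ell^{-2}\qquad(\tau\ge\tau_2).\tag{19}$$

Undoing the conjugation, the factions on the core are the signs of $v$. Lemma 8 in App. A gives their overlaps, which proves parts (a) and (b). ∎

### C. Exclusion of jamming

A few nodes outside the core could still jam. We show that this requires a very small set of initial conditions.

Let $\Phi$ be the flow of $U$ from $t=0$ to the time $t_2$ determined by $A$. Two solutions satisfy

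$$\Big|\frac d{dt}\|U-U'\|_F\Big|\le(\|Y\|+\|Y'\|)\,\|U-U'\|_F.$$

So along trajectories close to the unperturbed one, $\Phi$ and its inverse expand small distances by at most $CN^4$. Every perturbed solution in part (c) is thus within $C/N$ of the unperturbed one at $t_2$. It inherits Eq. (18), with $\ell^{-4}$ in the first bound, and hence a core and Eq. (19).

Let $M_i=N^{-1}\sum_jX_{ij}$, and fix a small $\epsilon>0$. Call node $i$ *decided* once $|M_i|\ge\epsilon$ at a time $\tau\ge\tau_2$. Suppose, say, that $M_i\ge\epsilon$. For $j$ in the core, $\dot U_{ij}\ge M_i-3\ell^{-2}$. The other entries can lower $M_i$ by at most $2\ell^{-4}$. So all ties from $i$ to the core tend to 1.

If every node is eventually decided, then $\dot U_{ij}$ eventually has the sign $\sigma_i\sigma_j$ and is bounded away from zero, for every pair. The limit is then balanced.

Put $k_1=k_0+9$. Let $\mathcal B_i$ be the set of initial conditions for which node $i$ is undecided throughout $[\tau_2,\tau_2+2k_1\ell]$. It suffices to show that $\mathcal B_i$ has conditional probability $O(N^{-2})$ given $A$.

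*Undecided rows are small.* By Eqs. (18) and (19), on this interval

$$\pm U_i=u+\psi(\tau)\mathbf 1+o(1),\qquad \dot\psi=\operatorname{mean}\tanh(u+\psi\mathbf 1)+o(1).$$

Here $u\ge0$ is a fixed vector, $\psi(\tau_2)=0$, and vector errors are measured in $|\cdot|_2$.

If the mean of $\tanh u$ exceeds the error bound in the second equation, then $\psi\ge0$ throughout. The row has one sign up to $o(1)$, so $|X_i|_2^2\le|M_i|+o(1)$. Otherwise $|\tanh u|_2=o(1)$, and $X_i$ is constant up to $o(1)$. In either case, on $\mathcal B_i$,

$$|X_i|_2\le2\sqrt\epsilon.\tag{20}$$

*Undecided rows are unstable.* Let $O_i$ have ones in the off-diagonal positions of row and column $i$, and zeros elsewhere. We claim that no two points of $\Phi(\mathcal B_i)$ differ by $aO_i$ with $|a|\ge N^{-k_1}$.

Suppose two do, and put $V=U-U'$. Write $B=X-X'=\Gamma\circ V$, where $\circ$ is the entrywise product and $\Gamma_{jl}\in[0,1]$ is a secant slope of $\tanh$. Off the diagonal,

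$$\dot V=(XB+BX')/N.$$

Equation (19) gives $|\Gamma|_2=o(1)$. With $\Pi=J/N$,

$$\|\Pi B+B\Pi\|_F\le\|B\|_F+\|\Pi B\Pi\|_F\le(1+|\Gamma|_2)\|V\|_F.$$

Consequently, again by Eq. (19),

$$\|V\|_F\le\sqrt{2N}\,|a|\,e^{(1+o(1))(\tau-\tau_2)}.\tag{21}$$

Let $\bar V$ be the mean of $V_i$. Since $1-\Gamma_{ij}\le|X_{ij}|+|X'_{ij}|$, Eq. (20) shows that $B_i$ has mean $\bar V+O(\sqrt\epsilon\,|V_i|_2)$. Hence

$$\dot V_i=\bar V\mathbf 1+O\big(\sqrt\epsilon\,|V_i|_2+\|V\|_F/N\big),$$

with absolute constants.

As long as $\|V\|_F/N\le\sqrt\epsilon|\bar V|$, the cone $|V_i-\bar V\mathbf 1|_2\le|\bar V|$ is invariant, and $|\bar V|$ grows at rate at least $1-C\sqrt\epsilon$. Choose $\epsilon$ with $2k_1C\sqrt\epsilon<1/4$. By Eq. (21), the ratio $\|V\|_F/(N|\bar V|)$ then stays below $N^{-1/5}$ on the whole interval, so the condition persists.

At the end of the interval, $|\bar V|\ge\frac12N^{k_1-1/4}$. But $|\bar V|/2\le|\operatorname{mean}B_i|=|M_i-M_i'|\le2$. This contradiction proves the claim.

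*Volume.* The right side of Eq. (13) does not contain $U_{ij}$, so $\Phi$ preserves Lebesgue measure. In the coordinates $U$, the initial condition is distributed on a box with sides of order $N^{-k_0}$. Its density there is constant within a factor of 2.

By the claim, the sets

$$\Phi(\mathcal B_i)+jN^{-k_1}O_i,\qquad 1\le j\le N^2,$$

are disjoint. Their preimages lie within distance $CN^{13/2-k_1}$ of the box. This enlarges each side by a factor $1+O(N^{-5/2})$, so it at most doubles the volume. Hence $\mathcal B_i$ has probability $O(N^{-2})$. A union bound over $i$ proves part (c). ∎

Part (d) is proved in App. B.

## VII. STRUCTURAL BALANCE BEHAVIORAL REGIMES

### A. Ingroup affinity equals outgroup animosity

Suppose that ingroup ties are positive, and outgroup ties negative, with the same conditional probability $p$. Then $\theta_H=0$ and $\theta_C=(2p-1)\sqrt c$. We measure identity polarization by $r=s^TX^\infty s/N^2$. For two equal factions, this is asymptotically the signed assortativity of [7]. Theorem 3 gives, in probability,

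$$r\to\begin{cases}q(\theta_C)^2,&\theta_C>1,\\0,&|\theta_C|\le1,\\q(\theta_C)^2,&\theta_C<-\theta_R.\end{cases}$$

The boundary $p=\frac12(1+c^{-1/2})$ found in [7] for the unbounded model is therefore exact for every bound $R>1$. Sorting by identity is partial at every finite signal strength, with $r\sim\frac2\pi(\theta_C^2-1)$ at onset.

The third line has no counterpart in the unbounded model. In that regime the ties are initially friendlier between the groups than within them. Yet the groups end up as opposing factions, with $r>0.6$.

### B. General parameter conditions

When $\theta_C,\theta_H\ge-1$, the outcome is decided by the larger signal, provided that it exceeds 1 and there is no tie. If the homogeneous signal wins, the majority faction contains a fraction $(1+q(\theta_H))/2$ of the nodes, drawn equally from both groups.

A majority faction also forms when $\theta_H<-\theta_R$ and $-\theta_R\le\theta_C\le1$. A network that starts out hostile on average then places more than 89% of its nodes in one friendly faction. When both signals can escape, the smaller of $T_C$ and $T_H$ decides.

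## VIII. DISCUSSION

### A. Structure

Before the blow-up, saturation in a sparse network is felt to leading order only by the ties present at the start. Those ties have a common magnitude, so their lost reinforcement is proportional to $A$. This produces the term $-n(t)z$ in Eq. (5).

That term preserves the eigenvectors and the order of the positive outliers, which is why the upper transitions do not move. For $z<0$, however, it pushes upward and can carry a negative eigenvalue to $+\infty$. When $R=\infty$ we have $n=0$, and no negative eigenvalue escapes before the band.

### B. Dynamics

Some cases remain open. When $T_C=T_H$, which includes the mixed regime, we do not prove that the limit is balanced. For $-\theta_R\le\theta<-1$, Theorem 2 shows that the signal does not escape before the band, but we do not exclude a later influence on the factions. Exact balance of the last $o(N)$ nodes uses the perturbation in Theorem 3(c).

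The proof also needs equal ingroup and outgroup densities and the degree range (2). In dense networks saturation acts on all pairs, and we do not expect the thresholds to be exactly preserved.

## APPENDIX A: THE OUTLYING EIGENVECTOR

We first recall the standard spectral picture [7, 13]. Put $\Xi=H-\mathbb EH$. Since $c\gg\log N$, w.h.p. $\|\Xi\|\le2+o(1)$ [14]. For $u,u'\in\{s,\mathbf 1\}$, the usual moment calculation shows that $u^T\Xi^ku'/N$ converges in probability to $\mathbf 1_{u=u'}$ times the $k$th semicircle moment.

The finite-rank perturbation argument of [15] then gives the following. Each signal with $|\theta|>1$ produces an eigenvalue $\theta+1/\theta+o(1)$. All other eigenvalues lie in $[-2-o(1),2+o(1)]$. If $\theta_C\ne\theta_H$, the unit eigenvector $v$ of an outlier can be signed so that

$$u\cdot v/\sqrt N\to\sqrt{1-\theta^{-2}},\qquad u'\cdot v/\sqrt N\to0,$$

where $u\in\{s,\mathbf 1\}$ is its signal vector and $u'$ is the other one.

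**Lemma 8.** *Let $v$ be the escaping eigenvector and $x=\sqrt Nv$. W.h.p.:*

1. *$\max_i|x_i|\le C\sqrt\ell$;*
2. *at most $\ell^{-9}N$ nodes have $|x_i|<\ell^{-10}$;*
3. *$N^{-1}\sum_i\min(x_i^2,1)\ge1/20$;*
4. *$u\cdot\operatorname{sign}(x)/N=q(\theta)+o(1)$ and $u'\cdot\operatorname{sign}(x)/N=o(1)$.*

*Proof.* We use a leave-one-out argument, as in [16]. By Proposition 1, $\lambda$ is an extreme eigenvalue, separated from the others by a constant gap. Replacing $H$ by $-H$ if necessary, we assume that it is the largest.

Expand $v=(\lambda-\Xi)^{-1}(\mathbb EH)v$ in a Neumann series. The $k$th term has entries at most $(C\sqrt c)^kN^{-1/2}$, and the tail is geometrically small in norm. Hence $\|v\|_\infty=o(1)$.

Let $H^{(i)}$ be the minor without node $i$, with top eigenvector $v^{(i)}$ signed so that $u\cdot v^{(i)}\ge0$. Let $w_i=(\lambda-H^{(i)})^{-1}H_i^\perp$, where $\perp$ denotes the part orthogonal to $v^{(i)}$. By interlacing, $\|w_i\|\le C$. The eigenvalue equation gives

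$$v=\alpha_iv^{(i)}+v_i(e_i+w_i),\qquad (\lambda-H_i\cdot w_i)\,x_i=\alpha_i\zeta_i,$$

where $e_i$ is the coordinate vector and $\zeta_i=\sqrt N\,H_i\cdot v^{(i)}$. The first identity shows that $\alpha_i=1-o(1)$, $\|v-v^{(i)}\|=o(1)$ and $\|v^{(i)}\|_\infty\le C\|v\|_\infty$.

The factor $\lambda-H_i\cdot w_i$ is at most $\lambda$. It equals the quadratic form of $\lambda-H$ at $e_i+w_i$. This vector has norm at least 1 and is orthogonal to $v^{(i)}$, so the spectral gap bounds the factor below by a positive constant. Thus $x_i$ has the sign of $\zeta_i$, and

$$|\zeta_i|/(2\theta)\le|x_i|\le C|\zeta_i|.$$

Conditionally on the minor, $\zeta_i$ is a sum of independent variables. Bernstein's inequality and a union bound give

$$\|x\|_\infty\le C\sqrt\ell+C\ell c^{-1/2}\|x\|_\infty,$$

which proves statement 1.

The conditional mean of $\zeta_i$ is $u_i\sqrt{\theta^2-1}+o(1)$, and its variance is $1+o(1)$. By statement 1, the Berry–Esseen error is $O(\delta_0)$. Markov's inequality gives statement 2.

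Deleting a second node changes $v^{(i)}$ by a vector of norm $o(1)$ that is independent of $H_i$. This changes $\zeta_i$ by $o(1)$ in probability. Pairs $\zeta_i,\zeta_j$ are therefore asymptotically independent. The empirical law of $u_i\zeta_i$ in each identity group converges to that of $\zeta\sim\mathcal N(\sqrt{\theta^2-1},1)$, which gives statement 4.

Finally, $\zeta/\theta$ has second moment 1 and fourth moment at most 3. Since $\min(y^2,1)\ge y^2-y^4/4$, we get $\mathbb E\min(\zeta^2/4\theta^2,1)\ge1/16$. This gives statement 3. ∎

## APPENDIX B: ABSENCE OF ALIGNMENT BELOW THRESHOLD

We prove Theorem 3(d) by the second moment method for estimation [17]. By permutation symmetry, we may take $s$ uniform among vectors with $\sum_is_i=0$.

Let $\mathbb P_0$ be the model with $\nu=0$ and the same $\mu$. Let $\mathcal L_s$ be the likelihood ratio given $s$, and $\mathcal L$ its average over $s$. Then

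$$\mathbb E_0\mathcal L_s\mathcal L_{s'}=\prod_{i<j}(1+\varrho\,s_is_js'_is'_j)\le e^{\varrho(s\cdot s')^2/2},$$

where

$$\varrho=\frac{\nu^2d}{d^2-\mu^2}=\frac{\theta_C^2+o(1)}N.$$

Under the block model, $\mathcal L\le1/N$ has probability at most $1/N$. So two independent posterior samples satisfy

$$\mathbb P(|s\cdot s'|\ge\epsilon N)\le\frac1N+N\,\mathbb E_{\rm prior}\big[\mathbf 1_{|s\cdot s'|\ge\epsilon N}\,e^{\varrho(s\cdot s')^2/2}\big].$$

The prior probability that $s\cdot s'=yN$ is at most $(N+1)e^{-N(y^2/2+y^4/12)}$. For $|\theta_C|\le1$, the right side therefore tends to zero for every $\epsilon>0$.

The matrix $X^\infty$ has entries in $[-1,1]$ and depends only on $A$ and independent noise. Cauchy–Schwarz applied to $\mathbb E[s^{\otimes4}\mid A]$ gives

$$\mathbb E(s^TX^\infty s)^2\le N^2\big(\mathbb E(s\cdot s')^4\big)^{1/2}=o(N^4),$$

where $s,s'$ are again posterior samples.

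Conjugation by $\operatorname{diag}(s)$ commutes with the dynamics and exchanges $\mu$ with $\nu$. This gives the statement for $\theta_H$. ∎
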